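\documentclass[a4paper,11pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{float}
\usepackage[colorlinks, linkcolor = blue, citecolor = red]{hyperref}
\floatstyle{plain}
\newfloat{algorithm}{thp}{alg}
\floatname{algorithm}{Algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corol}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}

\newcommand{\ipl}{\langle}
\newcommand{\ipr}{\rangle}
\newcommand\norm[1]{\|#1\|}
\newcommand\E{\mathcal{E}}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\spec}{spec}

\begin{document}

\title{Sharp oracle inequalities for range-relaxed Lagrange multipliers
       in the nonstationary iterated Tikhonov method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this article we compare the {\em nonstationary iterated Tikhonov} (NIT) method,
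for bounded linear operators between Hilbert spaces and noise of known level, with
an oracle that knows the solution and chooses all Lagrange multipliers optimally.
The benchmark is the error of this oracle for the given solution and the least
favorable noise. For every strictly decreasing list of residual norms that does not
fall below the noise level, we determine up to absolute constants the largest possible
ratio of the iteration error to the benchmark. No source condition is used.
It follows that the range-relaxed method of Boiger, Leit\~ao and Svaiter matches the
benchmark up to a problem-independent factor, provided that no step reduces the residual
by more than a fixed factor. If this restriction is dropped, there is no such bound.
We give an implementation that attains the bound with $O(|\ln\delta|)$ linear systems
in total, where $\delta$ is the noise level. On a model problem we prove that this
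order cannot be lowered, and that a fixed sequence of multipliers with the same
accuracy needs, for some solutions, a number of steps growing like a power of $1/\delta$.
\end{abstract}

\section{Introduction} \label{sec:intro}

In this article we study how much accuracy is lost when the Lagrange multipliers of
the {\em nonstationary iterated Tikhonov} (NIT) method are selected by looking only
at residuals. Our starting point is the range-relaxed method (rrNIT) of Boiger,
Leit\~ao and Svaiter \cite{BLS20}, which accepts any multiplier that places the next
residual in a given interval. Their main theorem states that the method converges
strongly for exact data. We strengthen it to an error estimate for noisy data which
holds for each individual solution, and we show that the estimate is sharp.

The \textit{inverse problem} under consideration is the equation
\begin{equation} \label{eq:ip}
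A\,x \ = \ y \, ,
\end{equation}
with a bounded linear operator $A: X \to Y$ between real Hilbert spaces. We assume
that it is solvable, and write $x^\dag$ for the solution closest to an initial guess
$x_0$. In place of $y$ one is given a number $\delta > 0$ and data $y^\delta$ such that
\begin{equation} \label{eq:noise}
\norm{y^\delta - y} \ \le \ \delta \, .
\end{equation}
Starting from $x_0^\delta = x_0$, the NIT method with multipliers $\lambda_k > 0$ computes
\begin{equation} \label{eq:nit}
x_k^\delta \ = \ x_{k-1}^\delta - \lambda_k (I + \lambda_k A^*A)^{-1}
                 A^* (A x_{k-1}^\delta - y^\delta) \, .
\end{equation}
We put $\mu_k := \norm{A x_k^\delta - y^\delta}$ and call $(\mu_0,\dots,\mu_k)$ the
\emph{residual history} of $x_k^\delta$. The rrNIT method requires
$\delta \le \mu_k \le p\mu_{k-1} + (1-p)\delta$ with a fixed $p \in (0,1)$, and it stops
as soon as $\mu_k \le \tau\delta$, where $\tau > 1$.

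To judge a strategy for choosing the multipliers we use the \emph{oracle error}
\begin{equation} \label{eq:oracle}
\E(\delta) \ := \ \sup_{\norm{y^\delta - y} \le \delta} \ \
   \inf_{n \ge 0} \ \ \inf_{\lambda_1, \dots, \lambda_n > 0} \
   \norm{x_n^\delta - x^\dag} \, .
\end{equation}
Here $A$, $x_0$ and $x^\dag$ are fixed. The number of steps and all the multipliers are
optimized with knowledge of both the solution and the noise. Hence no NIT type method,
\emph{a priori} or \emph{a posteriori}, can guarantee an error below $\E(\delta)$ for this
solution and all data satisfying \eqref{eq:noise}.

Our main result is a formula for the loss with respect to $\E(\delta)$. Given a history
$\mu_0 > \dots > \mu_k \ge \delta$ with $k \ge 1$, define
\begin{equation} \label{eq:SL}
\kappa_j := \frac{\mu_{j-1}}{\mu_j} \, , \qquad
S_i := \sum_{j=i}^k (\kappa_j - 1) \, , \qquad
L_i := \sum_{j=i}^k \ln \kappa_j = \ln \frac{\mu_{i-1}}{\mu_k} \, ,
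\end{equation}
and
\begin{equation} \label{eq:Q}
\Theta_k \ := \ \max_{1 \le i \le k} \, \min \Big\{ \sqrt{S_i} \, , \ \frac{S_i}{L_i} \Big\} \, ,
\qquad Q_k \ := \ \frac{\mu_k}{\delta} + \Theta_k \, .
\end{equation}
Theorems~\ref{th:upper} and~\ref{th:lower} show that, for every such history,
\begin{equation} \label{eq:main}
\frac{1}{54} \, Q_k \ \le \ \sup \frac{\norm{x_k^\delta - x^\dag}}{\E(\delta)}
\ \le \ 162 \, Q_k \, .
\end{equation}
The supremum runs over all operators, all $x_0 \ne x^\dag$, all data satisfying
\eqref{eq:noise} and all multipliers that produce the given history.
The number $Q_k$ can be evaluated during the iteration.

\begin{example} \label{ex:theta}
A single step gives $\Theta_1 = (\mu_0/\mu_1 - 1)^{1/2}$. Thus Tikhonov regularization
with the discrepancy principle, which is an admissible run of rrNIT, may lose a factor of
order $(\mu_0/\delta)^{1/2}$. This agrees with its classical saturation \cite{Gr84}.
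If all $\kappa_j$ are equal to $\kappa$, then $\Theta_k = (\kappa-1)/\ln\kappa$ for large $k$.
An isolated large step need not be harmful: if $\kappa_1 \le \ln(\mu_1/\mu_k)$ and
$\kappa_j \le 2$ for $j \ge 2$, then $\Theta_k \le 3$.
\end{example}

Suppose now that the lower end of the range is raised from $\delta$ to
$\max\{\delta, q\mu_{k-1}\}$, with $0 < q < p$. Then \eqref{eq:main} gives, at the
stopping index $k^*$,
\begin{equation} \label{eq:main-rr}
\norm{x_{k^*}^\delta - x^\dag} \ \le \
162 \, \Big( \tau + \frac{1-q}{q\,|\ln q|} \Big) \, \E(\delta) \, ,
\end{equation}
and the dependence on $\tau$ and $q$ is optimal up to an absolute factor. So any rate of
convergence that some NIT type method guarantees for a particular solution is also
attained by this method, whether or not the rate comes from a source condition.
We stress that the competitors in \eqref{eq:oracle} are NIT iterations, and that the
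benchmark refers to the least favorable noise. We have not optimized the numerical constants.
\medskip

\noindent
The earlier results closest to ours are the following.

$\bullet$ \ For exact data, convergence of \eqref{eq:nit} is governed by the condition
$\sum \lambda_k = \infty$ of Brill and Schock \cite{BS87}, on which the theorem of
\cite{BLS20} rests. Hanke and Groetsch \cite{HG98} obtained order optimal rates under
H\"older source conditions, for multipliers subject to a growth condition that
admits geometric sequences.

$\bullet$ \ The range-relaxed strategy was carried over to Banach spaces in \cite{MML20},
and to nonlinear equations in \cite{LMS21}, where stability and semi-convergence are proved.

$\bullet$ \ For multipliers defined by a prescribed reduction of the residual, Hanke
\cite{Ha10} and Jin \cite{Jin12} proved order optimal rates under source conditions, even
for nonlinear equations. Two-sided bounds on $\mu_k/\mu_{k-1}$ already appear in
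\cite[Remark~2.1]{Jin12}, so the safeguard used in \eqref{eq:main-rr} is not new.
Jin and Tautenhahn \cite{JT11} treat implicit iterations in Hilbert scales under general
source conditions. Kindermann \cite{Ki26} recently obtained optimal orders for all
H\"older exponents for the related rational Krylov methods. In these works optimality
refers to a class of solutions.

$\bullet$ \ Optimality for individual solutions was studied by Raus and H\"amarik \cite{RH07}
under the name of quasioptimality; see \cite{BHR18} for residual based stopping under random
noise. There the oracle selects one parameter in a family of regularizers fixed beforehand.
In \eqref{eq:oracle} the oracle selects the whole sequence, and the sequence under
examination may depend on the data in any way. Like Hucker, Rei{\ss} and Stark \cite{HRS25}
in their study of conjugate gradients, we use the gradient flow as a reference.

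To our knowledge, neither \eqref{eq:main} nor \eqref{eq:main-rr} was known.
The new ingredient is Lemma~\ref{lem:mult}, an upper estimate for the Lagrange multipliers
in terms of the residual history.
\medskip

\noindent
The text is arranged in the following way.
Section~\ref{sec:method} describes the method, identifies the oracle error and estimates
the multipliers. Section~\ref{sec:conv} contains the proofs of \eqref{eq:main} and
\eqref{eq:main-rr}. In Section~\ref{sec:impl} we show how to compute admissible multipliers
and count the linear systems needed. Section~\ref{sec:model} gives lower bounds for this cost
on a model problem, and Section~\ref{sec:concl} closes with some remarks.

\section{Range-relaxed iterated Tikhonov method and the oracle error} \label{sec:method}

We first state the method (Subsection~\ref{ssec:alg}). Then we express the oracle error by
a minimization in one variable (Subsection~\ref{ssec:oracle}) and bound the multipliers
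(Subsection~\ref{ssec:mult}). The only standing assumptions are:
\medskip

\noindent {\bf (A1)} The operator $A: X \to Y$ is linear, bounded and nonzero.
\smallskip

\noindent {\bf (A2)} Equation \eqref{eq:ip} has a solution, and $y^\delta$ satisfies \eqref{eq:noise}.
\medskip

\noindent
Unless exact data are mentioned explicitly, $\delta > 0$. We use the notation
\[
T := A^*A, \quad B := AA^*, \quad z := x_0 - x^\dag \in \Ker(A)^\perp, \quad
\eta := y^\delta - y, \quad r_k := A x_k^\delta - y^\delta .
\]
With a list of multipliers we associate $\sigma_k := \sum_{j=1}^k \lambda_j$ and
$R_k(t) := \prod_{j=1}^k (1 + \lambda_j t)^{-1}$. Then
\begin{equation} \label{eq:R}
e^{-\sigma_k t} \ \le \ R_k(t) \ \le \ (1 + \sigma_k t)^{-1} , \qquad t \ge 0 \, .
\end{equation}
Induction in \eqref{eq:nit} gives, with $g_k(t) := (1 - R_k(t))/t$,
\begin{equation} \label{eq:repr}
x_k^\delta - x^\dag \ = \ R_k(T) z + g_k(T) A^* \eta \, , \qquad
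r_k \ = \ R_k(B) (Az - \eta) \, .
\end{equation}
These identities hold for each list of multipliers, no matter how it was obtained.
We shall often use that $f(B)A = Af(T)$ for continuous $f$, and that
$\ln(1+u) \le \sqrt u$ for $u \ge 0$.

\subsection{A safeguarded range-relaxed algorithm} \label{ssec:alg}

Algorithm~\ref{alg:rr} contains a safeguard parameter $q$. For $q = 0$ it is the rrNIT
method of \cite{BLS20}.

\begin{algorithm}[h]
\begin{center}
\fbox{\parbox{13.5cm}{
$[1]$ input: \ $x_0 \in X$, \ $0 \le q < p < 1$, \ $\tau > 1$; \ put $k := 0$;
\smallskip

$[2]$ while \ $\mu_k > \tau\delta$ \ do
\smallskip

\qquad $[2.1]$ $k := k+1$; \ \ $\theta_k := p\,\mu_{k-1} + (1-p)\,\delta$;
\smallskip

\qquad $[2.2]$ perform step \eqref{eq:nit} with any $\lambda_k > 0$ for which
\[ \max\{ \delta, \, q\,\mu_{k-1} \} \ \le \ \mu_k \ \le \ \theta_k \, ; \]

$[3]$ put $k^* := k$ and return $x_{k^*}^\delta$.
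}}
\end{center} \vskip-0.4cm
\caption{The rrNIT method with safeguard $q$.} \label{alg:rr}
\end{algorithm}

The next lemma describes a single step. Its second item extends the monotonicity of the
error observed in \cite{BLS20}, which is the case $\lambda' = 0$.

\begin{lemma} \label{lem:step}
Let $\hat x \in X$ and $\hat r := A\hat x - y^\delta$. For $\lambda \ge 0$ put
$\pi(\lambda) := \hat x - \lambda (I + \lambda T)^{-1} A^* \hat r$ and
$\mu(\lambda) := \norm{A\pi(\lambda) - y^\delta}$.
\begin{enumerate}
\item The function $\mu$ is continuous and nonincreasing, and
$\mu(\omega\lambda) \ge \mu(\lambda)/\omega$ for $\omega \ge 1$. Its limit at infinity is
at most $\delta$, and is zero if $A^*$ is injective.
\item If $\mu(\lambda) \ge \delta$ and $0 \le \lambda' \le \lambda$, then
\[
\norm{\pi(\lambda) - x^\dag}^2 \ \le \ \norm{\pi(\lambda') - x^\dag}^2
   + 2 \lambda' \mu(\lambda') \big( \mu(\lambda') + \delta \big) \, .
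\]
\end{enumerate}
\end{lemma}
\begin{proof}
The residual of $\pi(\lambda)$ is $r(\lambda) = (I + \lambda B)^{-1} \hat r$. As
$\lambda \to \infty$ it tends to the projection of $\hat r$ onto $\Ker(A^*)$, which equals
the projection of $-\eta$. Together with the spectral theorem and
$1 + \omega\lambda t \le \omega(1 + \lambda t)$, this gives item~1.

Since $\hat x - \pi(\lambda) = \lambda A^* r(\lambda)$ and
$A(\pi(\lambda) - x^\dag) = r(\lambda) + \eta$, we have for every $\lambda \ge 0$
\[
\norm{\hat x - x^\dag}^2 \ = \ \norm{\pi(\lambda) - x^\dag}^2 + \norm{\pi(\lambda) - \hat x}^2
  + 2\lambda \, \ipl r(\lambda), \, r(\lambda) + \eta \ipr \, .
\]
The last term is nonnegative if $\mu(\lambda) \ge \delta$, and it never exceeds
$2\lambda\mu(\lambda)(\mu(\lambda) + \delta)$. The term before it is nondecreasing in
$\lambda$, because $\lambda/(1 + \lambda t)$ is. Item~2 follows by equating the right hand
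sides for $\lambda$ and $\lambda'$.
\end{proof}

In step [2.2] we have $\max\{\delta, q\mu_{k-1}\} < \theta_k < \mu_{k-1}$. By item~1 the
admissible multipliers therefore still form a non-degenerate interval, and the residuals
decrease strictly. As in \cite{BLS20}, the upper end of the range gives
\begin{equation} \label{eq:kstar}
\mu_k - \delta \ \le \ p^k (\mu_0 - \delta) \, , \qquad
k^* \ \le \ 1 + \frac{1}{|\ln p|} \, \ln \frac{\mu_0}{(\tau-1)\delta}
\quad \text{ if } \mu_0 > \tau\delta \, .
\end{equation}

\subsection{The oracle error} \label{ssec:oracle}

For $s \ge 0$ and $\delta \ge 0$ define
\[
b(s) := \norm{e^{-sT} z} \, , \qquad
N(s) := \sup_{t \in \spec(T), \ t > 0} \frac{1 - e^{-st}}{\sqrt t} \, , \qquad
\Phi(\delta) := \inf_{s \ge 0} \big\{ b(s) + \delta N(s) \big\} \, .
\]
The first two quantities are the approximation error and the noise amplification of the
gradient flow, also called Showalter's method \cite{EHN96}. The function $b$ is continuous
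and nonincreasing, and it tends to zero because $z \in \Ker(A)^\perp$. The function $N$
is nondecreasing, $N(0) = 0$, and for $s, s' > 0$ and $c \ge 1$
\begin{equation} \label{eq:N}
0 < N(s) \le \sqrt s \, , \qquad N(s + s') \le N(s) + N(s') \, , \qquad N(cs) \le c\,N(s) \, .
\end{equation}
Indeed, $1 - e^{-u}$ is concave, vanishes at zero and is at most $\sqrt u$. In particular
$N$ is continuous. The function $\Phi$ is nondecreasing, satisfies
$\Phi(c\delta) \le c\,\Phi(\delta)$ for $c \ge 1$, and tends to $\Phi(0) = 0$ as
$\delta \to 0$. By \eqref{eq:R} we have $\norm{g_k(T)A^*} \le N(\sigma_k)$, so that
\begin{equation} \label{eq:split}
\norm{x_k^\delta - x^\dag} \ \le \ \norm{R_k(T) z} + \delta N(\sigma_k) \, .
\end{equation}

The following lemma is the usual pair of arguments behind the discrepancy principle
(cf.\ \cite{EHN96, RH07}), written without source conditions.

\begin{lemma} \label{lem:dp}
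\begin{enumerate}
\item For any multipliers, any $k \ge 0$ and $\delta \ge 0$, one has
      $\norm{R_k(T) z} \le \Phi(\mu_k + \delta)$.
\item If $\norm{A e^{-sT} z} \ge \delta$, then $\delta N(s) \le 2\,\Phi(\delta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $v := R_k(T) z$. By \eqref{eq:repr}, $\norm{Av} \le \mu_k + \delta$. Since
$0 \le R_k \le 1$, we get for all $s \ge 0$
\[
\norm{v} \ \le \ \norm{e^{-sT} v} + \norm{(I - e^{-sT}) v} \ \le \ b(s) + N(s) \norm{Av} \, ,
\]
which proves item~1. For item~2 let $s' \ge 0$. If $s' \ge s/2$, then
$\delta N(s) \le 2\delta N(s')$. If $s' < s/2$, we use $\sqrt u \, e^{-u/2} \le 1$ to obtain
$\delta N(s) \le \sqrt s \, \norm{A e^{-sT} z} \le b(s/2) \le b(s')$.
In both cases $\delta N(s) \le 2\,(b(s') + \delta N(s'))$.
\end{proof}

Next we show that $\Phi$ and $\E$ are equivalent. The device of concentrating the noise
on a small part of the spectrum and aligning it with the solution comes from the converse
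theorems in \cite{Ne97, AEHS16}. Here one noise vector has to serve for all lists of multipliers.

\begin{proposition} \label{prop:oracle}
For every $\delta > 0$ one has \ $\frac13 \Phi(\delta) \le \E(\delta) \le \Phi(\delta)$.
If $z \ne 0$, then $\E(\delta) > 0$.
\end{proposition}
\begin{proof}
For $s > 0$ take $n$ multipliers equal to $s/n$ in \eqref{eq:split} and let $n \to \infty$.
This gives $\E(\delta) \le b(s) + \delta N(s)$. For $s = 0$ take $n = 0$. Hence $\E \le \Phi$.

If $z = 0$, then $\Phi(\delta) = 0$. Let $z \ne 0$. By continuity there is $s_0 > 0$ such that
$\alpha := b(s_0) = \frac12 \delta N(s_0) > 0$, and then $\Phi(\delta) \le 3\alpha$.
Fix $c \in (0,1)$. The set
\[
J \ := \ \{ t > 0 \, : \ (1 - e^{-s_0 t})/\sqrt t \, > \, c\,N(s_0) \}
\]
is open, is bounded away from zero and meets $\spec(T)$. So the spectral projection $P$ of
$T$ for $J$ is nonzero. Choose a unit vector $w$ in its range with $Pz = \norm{Pz}\,w$, and
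put $\eta := \delta A T^{-1/2} w$, the inverse being taken on the range of $P$. Then
$\norm{\eta} = \delta$, and for any multipliers \eqref{eq:repr} reads
\[
x_n^\delta - x^\dag \ = \ R_n(T) z + \delta\, h(T) w \, , \qquad h(t) := \sqrt t \, g_n(t) \ge 0 \, .
\]
Since $\ipl R_n(T) z, h(T) w \ipr = \norm{Pz} \, \ipl R_n(T) w, h(T) w \ipr \ge 0$, the norm
of the sum is at least the norm of either summand. If $\sigma_n \le s_0$, the first summand
has norm at least $b(s_0) = \alpha$, by \eqref{eq:R}. If $\sigma_n > s_0$, then
\[
1 - R_n(t) \ \ge \ \frac{s_0 t}{1 + s_0 t} \ \ge \ \tfrac12 \min\{1, s_0 t\}
\ \ge \ \tfrac12 (1 - e^{-s_0 t}) \, ,
\]
and the second summand has norm at least $\frac12 c\,\delta N(s_0) = c\,\alpha$.
Letting $c \to 1$ we obtain $\E(\delta) \ge \alpha$.
\end{proof}

\subsection{Upper estimates for the Lagrange multipliers} \label{ssec:mult}

In view of \eqref{eq:split} and Lemma~\ref{lem:dp}, it remains to compare $\sigma_n$ with a
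time $s$ at which the gradient flow has not yet reached the noise level. The difficulty is
that $R_n$ decays only like a power of $t$, so a bound $R_n(t) \le e^{-st}$ with $s > 0$
cannot hold for all $t \ge 0$. We prove it on an interval that carries half of the
squared final residual.

If $\mu_j > 0$, let $m_j$ be the spectral measure of $B$ for the unit vector $r_j/\mu_j$.
This is the compactly supported probability measure on $[0,\infty)$ with
$\int f \, dm_j = \ipl f(B) r_j, r_j \ipr / \mu_j^2$.

\begin{lemma} \label{lem:mult}
Consider $n \ge 1$ steps of \eqref{eq:nit} with $\mu_0 > \dots > \mu_n > 0$. Let $\kappa_j$,
$S_i$, $L_i$ be given by \eqref{eq:SL} with $k = n$, and let $\vartheta > 0$ satisfy
\begin{equation} \label{eq:tail}
S_i \ \le \ \vartheta^2 + \vartheta L_i \, , \qquad i = 1, \dots, n \, .
\end{equation}
Let $t_* \ge 0$ be a median of $m_n$, i.e., $m_n([0,t_*]) \ge \frac12$ and
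$m_n([t_*,\infty)) \ge \frac12$, and put
\[
s \ := \ \frac12 \sum_{j=1}^n \lambda_j \, \frac{\ln \kappa_j}{\kappa_j - 1} \, .
\]
Then
\begin{enumerate}
\item $R_n(t) \le e^{-st}$ \ for $0 \le t \le t_*$;
\item $\lambda_n t_* \le 6\,\vartheta^2$;
\item if $t_* > 0$, then \ $\sigma_n \le (3 + 2\sqrt3\,\vartheta)\,s + \sqrt6\,\vartheta^2 / t_*$.
\end{enumerate}
\end{lemma}
\begin{proof}
From $r_{j-1} = (I + \lambda_j B) r_j$ we get
\begin{equation} \label{eq:meas}
dm_{j-1} \ = \ \kappa_j^{-2} (1 + \lambda_j t)^2 \, dm_j \, , \qquad
\kappa_j^2 \ = \ \int (1 + \lambda_j t)^2 \, dm_j \, .
\end{equation}
The density in the first formula is nondecreasing in $t$ and has integral one. Two
nondecreasing functions have nonnegative covariance (Chebyshev's integral inequality).
Hence, for every continuous nondecreasing $f$,
\begin{equation} \label{eq:cheb}
\int f \, dm_{j-1} \ \ge \ \int f \, dm_j \, , \qquad j = 1, \dots, n \, .
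\end{equation}

\emph{Item 1.} By \eqref{eq:meas}, the Cauchy--Schwarz inequality and \eqref{eq:cheb},
\begin{equation} \label{eq:lt}
\kappa_j - 1 \ \ge \ \lambda_j \int t \, dm_j \ \ge \ \lambda_j \int t \, dm_n
\ \ge \ \tfrac12 \lambda_j t_* \, , \qquad j = 1, \dots, n \, .
\end{equation}
For $0 \le t \le t_*$ the number $\lambda_j t/2$ thus lies in $[0, \kappa_j - 1]$, and
concavity of the logarithm yields
\[
\ln (1 + \lambda_j t) \ \ge \ \ln \Big( 1 + \frac{\lambda_j t}{2} \Big) \ \ge \
\frac{\lambda_j t}{2} \, \frac{\ln \kappa_j}{\kappa_j - 1} \, .
\]
Summation over $j$ proves the claim.

\emph{Item 2.} For $u := \kappa_n - 1$, condition \eqref{eq:tail} with $i = n$ gives
$u \le \vartheta^2 + \vartheta \sqrt u \le \frac32 \vartheta^2 + \frac12 u$.
So $u \le 3\vartheta^2$, and we conclude with \eqref{eq:lt}.

\emph{Item 3.} Put $\beta_j := \big( \int t^2 \, dm_j \big)^{-1/2}$ for $1 \le j \le n$, and
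$\beta_0 := 0$. By \eqref{eq:cheb} and the choice of $t_*$,
\[
0 \ < \ \beta_1 \ \le \ \dots \ \le \ \beta_n \ \le \ \sqrt2 / t_* \, .
\]
The second formula in \eqref{eq:meas} implies
\begin{equation} \label{eq:beta}
1 + (\lambda_j/\beta_j)^2 \ \le \ \kappa_j^2 \ \le \ (1 + \lambda_j/\beta_j)^2 .
\end{equation}
The right inequality means $\beta_j \le \lambda_j/(\kappa_j - 1)$, whence
$\sum_j \beta_j \ln \kappa_j \le 2s$. Summing by parts twice and using \eqref{eq:tail},
we find
\begin{align}
\sum_{j=1}^n \beta_j (\kappa_j - 1)
 &\ = \ \sum_{i=1}^n (\beta_i - \beta_{i-1}) \, S_i
  \ \le \ \sum_{i=1}^n (\beta_i - \beta_{i-1}) (\vartheta^2 + \vartheta L_i) \nonumber \\
 &\ = \ \vartheta^2 \beta_n + \vartheta \sum_{j=1}^n \beta_j \ln \kappa_j
  \ \le \ \frac{\sqrt2\,\vartheta^2}{t_*} + 2\vartheta s \, . \label{eq:abel}
\end{align}
If $\kappa_j \ge 2$, the left inequality in \eqref{eq:beta} gives
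$\lambda_j \le \beta_j (\kappa_j^2 - 1)^{1/2} \le \sqrt3\,\beta_j (\kappa_j - 1)$.
The sum of these multipliers is therefore at most $\sqrt3$ times the right hand side of
\eqref{eq:abel}. If $\kappa_j < 2$, then $\ln \kappa_j \ge (\kappa_j - 1) \ln 2$, so the
remaining multipliers add up to at most $2s/\ln 2 \le 3s$.
\end{proof}

\section{Convergence Analysis} \label{sec:conv}

We first treat iterates whose residual keeps some distance from the noise level.

\begin{proposition} \label{prop:far}
In the situation of Lemma~\ref{lem:mult}, suppose that $\mu_n \ge 3\delta$. Then
\[
\norm{x_n^\delta - x^\dag} \ \le \ \Big( \frac{\mu_n}{\delta} + 7 + 14\,\vartheta \Big) \Phi(\delta)
\qquad \text{and} \qquad
\lambda_n \delta^2 \ \le \ 96\,\vartheta^2 \, \Phi(\delta)^2 .
\]
\end{proposition}
\begin{proof}
Item~1 of Lemma~\ref{lem:dp} gives
\begin{equation} \label{eq:bias}
\norm{R_n(T) z} \ \le \ \Big( \frac{\mu_n}{\delta} + 1 \Big) \Phi(\delta)
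\ \le \ \frac{4\mu_n}{3\delta} \, \Phi(\delta) \, .
\end{equation}
Let $F$ be the spectral projection of $B$ for $[0,t_*]$. Then $\norm{F r_n} \ge \mu_n/\sqrt2$,
and by \eqref{eq:repr}
\begin{equation} \label{eq:low}
\norm{F R_n(B) A z} \ \ge \ \frac{\mu_n}{\sqrt2} - \delta \ \ge \ \frac{\mu_n}{3} \ \ge \ \delta \, .
\end{equation}
We bound the left hand side from above in two ways. By item~1 of Lemma~\ref{lem:mult} it is
at most $\norm{e^{-sB} A z} = \norm{A e^{-sT} z}$. Item~2 of Lemma~\ref{lem:dp} then shows that
\begin{equation} \label{eq:Ns}
\delta N(s) \ \le \ 2\,\Phi(\delta) \, .
\end{equation}
Since $\norm{FA}^2 = \norm{FBF} \le t_*$, it is also at most $\sqrt{t_*}\,\norm{R_n(T) z}$.
With \eqref{eq:bias} and \eqref{eq:low} this yields $t_* > 0$ and
\begin{equation} \label{eq:tstar}
\delta / \sqrt{t_*} \ \le \ 4\,\Phi(\delta) \, .
\end{equation}
Now item~3 of Lemma~\ref{lem:mult}, together with \eqref{eq:N}, \eqref{eq:Ns} and
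\eqref{eq:tstar}, gives
\[
\delta N(\sigma_n) \ \le \ (3 + 2\sqrt3\,\vartheta) \, \delta N(s)
   + 6^{1/4} \vartheta \, \frac{\delta}{\sqrt{t_*}} \ \le \ (6 + 14\,\vartheta) \, \Phi(\delta) \, .
\]
The first assertion follows from \eqref{eq:split} and \eqref{eq:bias}. The second follows from
item~2 of Lemma~\ref{lem:mult} and \eqref{eq:tstar}.
\end{proof}

The range allows the residual to reach $\delta$ itself, and there the above argument gives
no control of the multipliers. We get around this by shortening the step that crosses the
level $3\delta$.

\begin{theorem} \label{th:upper}
Assume {\bf (A1)}, {\bf (A2)}. Let $x_k^\delta$, $k \ge 1$, be generated by \eqref{eq:nit} with
any positive multipliers such that $\mu_0 > \dots > \mu_k \ge \delta > 0$, and let $Q_k$ be
as in \eqref{eq:Q}. Then
\[
\norm{x_k^\delta - x^\dag} \ \le \ 54\,Q_k\,\Phi(\delta) \ \le \ 162\,Q_k\,\E(\delta) \, .
\]
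\end{theorem}
\begin{proof}
The second inequality follows from Proposition~\ref{prop:oracle}. By \eqref{eq:Q}, each
$i \le k$ satisfies $S_i \le \Theta_k^2$ or $S_i \le \Theta_k L_i$. Hence
\begin{equation} \label{eq:tail2}
S_i \ \le \ \Theta_k^2 + \Theta_k L_i \, , \qquad i = 1, \dots, k \, .
\end{equation}
If $\mu_k \ge 3\delta$, Proposition~\ref{prop:far} with $n = k$ and $\vartheta = \Theta_k$
bounds the error by $14\,Q_k \Phi(\delta)$.

In the other cases we use that $\norm{x_j^\delta - x^\dag}$ is nonincreasing for
$0 \le j \le k$, by item~2 of Lemma~\ref{lem:step} with $\lambda' = 0$. If
$\mu_0 \le 3\delta$, this fact and Lemma~\ref{lem:dp} give
$\norm{x_k^\delta - x^\dag} \le \norm{z} \le \Phi(4\delta) \le 4\,\Phi(\delta)$, which suffices
because $Q_k \ge 1$.

It remains to consider $\mu_k < 3\delta < \mu_0$. Let $n$ be the first index with
$\mu_n \le 3\delta$. By continuity there is $\lambda' \in (0, \lambda_n]$ such that the step
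from $x_{n-1}^\delta$ with multiplier $\lambda'$ ends at a point $x'$ with residual norm
$3\delta$. The multipliers $\lambda_1, \dots, \lambda_{n-1}, \lambda'$ produce the history
$\mu_0 > \dots > \mu_{n-1} > 3\delta$. Denote its sums \eqref{eq:SL} by $S_i'$ and $L_i'$.
Then $S_i' \le S_i$, and $L_i \le L_i' + \ln 3$ because $\mu_k \ge \delta$. By \eqref{eq:tail2},
\[
S_i' \ \le \ \Theta_k^2 + \Theta_k \ln 3 + \Theta_k L_i' \ \le \ \vartheta^2 + \vartheta L_i' \, ,
\qquad \vartheta := 1 + \Theta_k \, , \quad i = 1, \dots, n \, .
\]
Proposition~\ref{prop:far} applies to the shortened run and yields
\[
\norm{x' - x^\dag} \ \le \ (10 + 14\,\vartheta)\,\Phi(\delta) \ \le \ 24\,\vartheta\,\Phi(\delta) \, ,
\qquad \lambda' \delta^2 \ \le \ 96\,\vartheta^2 \Phi(\delta)^2 .
\]
Since $\mu_n \ge \delta$, item~2 of Lemma~\ref{lem:step} gives
\[
\norm{x_k^\delta - x^\dag}^2 \ \le \ \norm{x_n^\delta - x^\dag}^2 \ \le \
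\norm{x' - x^\dag}^2 + 24\,\lambda' \delta^2 \ \le \ 2880\,\vartheta^2 \Phi(\delta)^2 .
\]
As $2880 < 54^2$ and $\vartheta \le Q_k$, the proof is complete.
\end{proof}

The factor $Q_k$ has the right size for every single history, already within the class of
compact operators.

\begin{theorem} \label{th:lower}
Let $k \ge 1$ and let numbers $\mu_0 > \dots > \mu_k \ge \delta > 0$ be given. There exist a
compact injective operator $A$ with non-closed range, elements $x_0 \ne x^\dag$, data satisfying
\eqref{eq:noise} and positive multipliers, such that $x_k^\delta$ has the residual history
$(\mu_0, \dots, \mu_k)$ and
\[
\norm{x_k^\delta - x^\dag} \ \ge \ \tfrac{1}{54} \, Q_k \, \E(\delta) \ > \ 0 \, .
\]
\end{theorem}
\begin{proof}
Let $i$ be an index at which the maximum in \eqref{eq:Q} is attained, and put
\[
S := S_i, \quad L := L_i, \quad \bar\mu := \mu_{i-1}, \quad \ell := \ln (\bar\mu/\delta) > 0,
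\quad \varepsilon := \min \{ 1, \, \ell^{-2}, \, S^{-1} \} \, .
\]
Let $X = Y$ have the orthonormal basis $(v_n)_{n \ge 1}$, and define $A v_n := \sqrt{t_n}\,v_n$ with
\[
t_1 := M, \qquad t_2 := 1, \qquad t_n := \varepsilon/(n-2) \quad (n \ge 3) \, ,
\]
where $M \ge 1$ will be chosen below. The first mode will absorb the steps before the $i$-th,
the second will force large multipliers afterwards, and the third will carry the noise.
With $a := (\mu_0^2 - \bar\mu^2)^{1/2}$ we take
\[
x^\dag := 0, \qquad x_0 := a M^{-1/2} v_1 + (\bar\mu^2 - \delta^2/4)^{1/2} v_2, \qquad
y := 0, \qquad y^\delta := \tfrac12 \delta \, v_3 \, .
\]
Then $\norm{r_0} = \mu_0$. Since $A^*$ is injective, item~1 of Lemma~\ref{lem:step} provides
multipliers (depending on $M$) that realize the prescribed history.

Let $a_j := a R_j(M)$ be the first coordinate of $r_j$, and let $\rho_j$ be the norm of the rest
of $r_j$. Then $a_j^2 + \rho_j^2 = \mu_j^2$ and $\rho_0 = \bar\mu$. Moreover
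$\rho_j \ge \rho_{j-1}/(1 + \lambda_j)$, because $t_n \le 1$ for $n \ge 2$.
We claim that $a_{i-1} \to 0$ as $M \to \infty$. If $i = 1$, then $a = 0$. If $i > 1$, then
$\rho_{i-1} \ge e^{-\sigma_{i-1}} \bar\mu$, so that
\[
a_{i-1}^2 \ \le \ \bar\mu^2 (1 - e^{-2\sigma_{i-1}}) \ \le \ 2 \sigma_{i-1} \bar\mu^2 ,
\qquad \text{while} \qquad a_{i-1} \ \le \ \frac{a}{M \sigma_{i-1}}
\]
by \eqref{eq:R}. Multiplying, we get $a_{i-1}^3 \le 2 a \bar\mu^2 / M$, which proves the claim.
Since $a_j$ is nonincreasing in $j$, it follows that $\rho_j \to \mu_j$ for $i-1 \le j \le k$, and
\[
\sigma_k \ \ge \ \sum_{j=i}^k \Big( \frac{\rho_{j-1}}{\rho_j} - 1 \Big) \ \longrightarrow \ S
\qquad (M \to \infty) \, .
\]
We fix $M$ so large that $\sigma_k \ge S/2$, \ $a_k \le \mu_k/2$ and $a M^{-1/2} \le \delta$.

For this problem $b(\ell) \le \delta + e^{-\ell} \bar\mu = 2\delta$ and
$N(\ell) \le \max\{ 1, \ell \sqrt\varepsilon \} = 1$. By Proposition~\ref{prop:oracle},
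$0 < \E(\delta) \le 3\delta$. So it suffices to show that
$\norm{x_k^\delta} \ge \delta Q_k / 18$.

The second coordinates of $x_k^\delta$ and $r_k$ coincide, and their square is at least
$\mu_k^2 - a_k^2 - \delta^2/4 \ge \mu_k^2/2$. If $\Theta_k \le \mu_k/\delta$, this gives
$\norm{x_k^\delta} \ge \mu_k/2 \ge \delta Q_k/4$.

Suppose that $\Theta_k > \mu_k/\delta$. Then $S \ge \Theta_k^2 > (\mu_k/\delta)^2 \ge 1$. Since
$e^L = \prod_{j=i}^k \kappa_j \ge 1 + S$, we obtain $\ell = L + \ln(\mu_k/\delta) \le 3L/2$.
By \eqref{eq:repr}, \eqref{eq:R}, $\sigma_k \ge S/2$ and $S\varepsilon \le 1$, the third
coordinate of $x_k^\delta$ is
\[
\frac{\delta}{2} \, \frac{1 - R_k(\varepsilon)}{\sqrt\varepsilon}
\ \ge \ \frac{\delta}{2} \, \frac{\sigma_k \sqrt\varepsilon}{1 + \sigma_k \varepsilon}
\ \ge \ \frac{\delta}{6} \, S \sqrt\varepsilon
\ = \ \frac{\delta}{6} \min \Big\{ S, \, \frac{S}{\ell}, \, \sqrt S \Big\}
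\ \ge \ \frac{\delta\,\Theta_k}{9} \ \ge \ \frac{\delta\,Q_k}{18} \, . \qedhere
\]
\end{proof}

We return to the range-relaxed method. Let $C(p,q,\tau) \in [0,\infty]$ be the infimum of the
constants $C$ such that $\norm{x_{k^*}^\delta - x^\dag} \le C\,\E(\delta)$ for all problems
satisfying {\bf (A1)}, {\bf (A2)}, all $\delta > 0$ and all runs of Algorithm~\ref{alg:rr}. Put
\[
\gamma(q) \ := \ \frac{1-q}{q\,|\ln q|} \, , \qquad 0 < q < 1 \, .
\]

\begin{theorem} \label{th:rr}
Let $0 < q < p < 1$ and $\tau > 1$. Under {\bf (A1)}, {\bf (A2)}, every run of
Algorithm~\ref{alg:rr} with $\delta > 0$ satisfies
\begin{equation} \label{eq:rr}
\norm{x_{k^*}^\delta - x^\dag} \ \le \ 54 \, \big( \tau + \gamma(q) \big) \, \Phi(\delta) \, .
\end{equation}
Moreover,
\[
\tfrac{1}{54} \big( \tau + \gamma(q) \big) \ \le \ C(p,q,\tau) \ \le \ 162 \, \big( \tau + \gamma(q) \big) \, ,
\qquad \text{and} \qquad C(p,0,\tau) = \infty \, .
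\]
\end{theorem}
\begin{proof}
If $k^* = 0$, Lemma~\ref{lem:dp} gives $\norm{z} \le (\tau+1)\Phi(\delta)$. Let $k^* \ge 1$.
The function $(\kappa-1)/\ln\kappa$ increases on $(1,\infty)$, and $\kappa_j \le 1/q$.
Hence $S_i \le \gamma(q) L_i$ for all $i$, and $Q_{k^*} \le \tau + \gamma(q)$. Now
\eqref{eq:rr} follows from Theorem~\ref{th:upper}, and the upper bound for $C(p,q,\tau)$
follows from Proposition~\ref{prop:oracle}.

For the lower bound take $\mu_j := \tau\delta\,q^{\,j-k}$, $0 \le j \le k$. Any iteration with
this history is a run of Algorithm~\ref{alg:rr} with $k^* = k$. For large $k$ we have
$Q_k = \tau + \gamma(q)$, and Theorem~\ref{th:lower} applies. Finally, a run with safeguard
$q > 0$ is also a run with safeguard $0$, and $\gamma(q) \to \infty$ as $q \to 0$.
\end{proof}

Since $\Phi(\delta) \to 0$, estimate \eqref{eq:rr} contains semi-convergence, uniformly over
the admissible multipliers. The classical rates follow as well, without saturation: if
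$z = T^\nu w$ with any $\nu > 0$ and $w \ne 0$, then $b(s) \le (\nu/(es))^\nu \norm{w}$, and the
choice $s = (\norm{w}/\delta)^{2/(2\nu+1)}$ gives
\[
\Phi(\delta) \ \le \ \big( 1 + (\nu/e)^\nu \big) \, \norm{w}^{\frac{1}{2\nu+1}} \, \delta^{\frac{2\nu}{2\nu+1}} .
\]
For exact data no safeguard is needed, and the convergence theorem of \cite{BLS20} takes the
following quantitative form.

\begin{corol} \label{cor:exact}
Let $(x_k)$ be generated by Algorithm~\ref{alg:rr} with $\delta = 0$, $y^\delta = y$,
$x_0 \ne x^\dag$ and $0 \le q < p$. Then $\norm{x_k - x^\dag} \le 3\,\E(p^k \mu_0)$,
and this bound tends to zero as $k \to \infty$.
\end{corol}
\begin{proof}
We have $x_k - x^\dag = R_k(T) z$ and $\mu_k \le p^k \mu_0$. Apply item~1 of
Lemma~\ref{lem:dp} and Proposition~\ref{prop:oracle}.
\end{proof}

\section{Numerical Implementation} \label{sec:impl}

This section is concerned with step [2.2] of Algorithm~\ref{alg:rr}. Following \cite{BLS20},
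we measure the cost by the total number of linear systems with an operator $I + \lambda A^*A$,
including those solved for rejected multipliers.

A simple search is enough. Fix $\omega > 1$ and $\lambda_0 > 0$. In iteration $k$ try
$\lambda_{k-1}$, $\omega\lambda_{k-1}$, $\omega^2\lambda_{k-1}, \dots$, and accept the first value
whose residual does not exceed $\theta_k$ (Algorithm~\ref{alg:search} in Appendix~A). The lower
end of the range never has to be tested. One reason is that repeating a multiplier cannot
increase the reduction factor:
\begin{equation} \label{eq:repeat}
k \ge 2, \ \ \lambda_k = \lambda_{k-1} \quad \Longrightarrow \quad
\mu_{k-1}^2 = \ipl r_{k-2}, r_k \ipr \le \mu_{k-2}\,\mu_k
\quad \Longrightarrow \quad \kappa_k \le \kappa_{k-1} \, .
\end{equation}

\begin{proposition} \label{prop:cost}
Let $0 < p < 1$, $\omega > 1$, $\tau \ge \omega/p$ and
$0 < \lambda_0 \le (\omega/p - 1) \norm{A}^{-2}$, and suppose $\mu_0 > \tau\delta > 0$. Then
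Algorithm~\ref{alg:search} is a run of Algorithm~\ref{alg:rr} with $q = p/\omega$. It solves at most
\[
2 \, + \, \frac{1}{|\ln p|} \, \ln \frac{\mu_0}{(\tau-1)\delta}
  \, + \, \frac{1}{\ln \omega} \, \ln_+ \frac{\norm{x_0 - x^\dag}^2}{4 p^2 (\tau-1)^2 \lambda_0 \delta^2}
\]
linear systems, where $\ln_+ := \max\{\ln, 0\}$.
\end{proposition}
\begin{proof}
By \eqref{eq:repr}, a trial with multiplier $\lambda$ has a residual of norm at most
\[
\norm{(I + \lambda B)^{-1} A z} + \delta \ \le \ \frac{\norm{z}}{2\sqrt\lambda} + \delta \, .
\]
Since $\theta_k > \delta + p(\tau-1)\delta$, every rejected value satisfies
\begin{equation} \label{eq:reject}
\lambda \ < \ \Lambda \ := \ \frac{\norm{z}^2}{4 p^2 (\tau-1)^2 \delta^2} \, .
\end{equation}
Over the whole run, the rejected values are $\lambda_0, \omega\lambda_0, \omega^2\lambda_0, \dots$,
each of them being rejected once. Their number is therefore at most
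$1 + \ln_+(\Lambda/\lambda_0)/\ln\omega$. The number of accepted trials is bounded by
\eqref{eq:kstar}, which uses only the upper end of the range.

We show by induction that $\kappa_k \le 1/q$. If iteration $k$ contains a rejection, item~1 of
Lemma~\ref{lem:step} gives $\mu_k > \theta_k/\omega \ge q\mu_{k-1}$. Otherwise
$\kappa_1 \le 1 + \lambda_0 \norm{A}^2 \le 1/q$ in the case $k = 1$, and \eqref{eq:repeat}
applies in the case $k \ge 2$. Thus $\mu_k \ge q\mu_{k-1} > q\tau\delta \ge \delta$.
\end{proof}

For instance, $\tau = 3$, $p = 2/3$, $\omega = 2$ is admissible, and suitable $p$ and $\omega$
exist for every $\tau > 1$.

Theorem~\ref{th:rr} also covers the Newton search of \cite[Appendix~A]{BLS20}, provided that its
over-relaxation factors are capped and $\tau$ is large enough. Let
$G_k(\lambda) := \norm{(I + \lambda B)^{-1} r_{k-1}}^2$. That search starts from
$\lambda = \mu_0 (\mu_0 - \theta_1)/\norm{A^* r_0}^2$ if $k = 1$, and from
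$\lambda = \lambda_{k-1}$ if $k \ge 2$. While $G_k(\lambda) > \theta_k^2$, it replaces $\lambda$ by
$\lambda - \omega\,G_k(\lambda)/G_k'(\lambda)$, with a factor $\omega \ge 1$ that may change
from one update to the next.

\begin{proposition} \label{prop:newton}
Let $0 < p < 1$ and $\delta > 0$. Suppose that all factors lie in $[1, \bar\omega]$ and that
$\tau \ge (1 + \bar\omega/2)/p$. Then the Newton search generates a run of
Algorithm~\ref{alg:rr} with $q = p/(1 + \bar\omega/2)$.
\end{proposition}
\begin{proof}
As $\mu_{k-1} > \delta$, item~1 of Lemma~\ref{lem:step} shows that $A^* r_{k-1} \ne 0$. Hence
$0 < -G_k' \le 2\norm{A}^2 G_k$, and each update increases $\lambda$ by at least
$\frac12 \norm{A}^{-2}$. By \eqref{eq:reject} the search terminates.

The function $h := G_k^{-1/2}$ is concave, as observed by Reinsch \cite{Re71}. Indeed,
$h'' = \frac14 G_k^{-5/2} \big( 3 (G_k')^2 - 2 G_k G_k'' \big)$, and $3 (G_k')^2 \le 2 G_k G_k''$ is the
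Cauchy--Schwarz inequality for $(1 + \lambda t)^{-1}$ and $t\,(1 + \lambda t)^{-2}$ in
$L^2(m_{k-1})$. Bounding $h$ by its tangent, we see that an update multiplies $h$ by at most
$1 + \omega/2$. If iteration $k$ contains an update, it follows that
$\mu_k > \theta_k/(1 + \bar\omega/2) \ge q\mu_{k-1}$. If it contains none and $k = 1$, the tangent
at zero, whose slope is $\norm{A^* r_0}^2/\mu_0^3$, gives
$\kappa_1 \le 2 - \theta_1/\mu_0 \le 2 - p \le 1/q$. If it contains none and $k \ge 2$, we use
\eqref{eq:repeat} and induction. In all cases $\mu_k \ge q\mu_{k-1} > q\tau\delta \ge \delta$.
\end{proof}

\section{A model problem} \label{sec:model}

The experiments in \cite{BLS20} compare rrNIT with a geometric sequence of multipliers.
Here we make an analytic comparison with all sequences. Throughout this section $X = Y$ has the
orthonormal basis $(v_n)_{n \ge 1}$, and
\[
A v_n \ = \ n^{-1/2} v_n \, , \qquad x_0 = 0 \, .
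\]

\subsection{Arbitrary multipliers}

The order $|\ln\delta|$ in Proposition~\ref{prop:cost} cannot be lowered without giving up the
oracle inequality, even if the solution is known when the multipliers are chosen.

\begin{proposition} \label{prop:steps}
Let $x^\dag = v_1$ and $C \ge 1$. For every sufficiently small $\delta > 0$ there are data
satisfying \eqref{eq:noise} such that each NIT iterate with
$\norm{x_k^\delta - x^\dag} \le C\,\E(\delta)$ has
\[
R_k(1) < \sqrt\delta \, , \qquad \sigma_k < 17\,C^2 \, |\ln\delta| \, , \qquad
k > \frac{|\ln\delta|}{68\,C^2} \, .
\]
\end{proposition}
\begin{proof}
Let $\delta$ be so small that $\ell := \ln(1/\delta) \ge 1$ and $2C\delta\sqrt\ell < \sqrt\delta$. Then
$\E(\delta) \le b(\ell) + \delta\sqrt\ell \le 2\delta\sqrt\ell$. Choose an integer $m$ with
$16\,C^2\ell < m \le 17\,C^2\ell$, and put $y^\delta := y + \delta v_m$.

The first coordinate of $x_k^\delta - x^\dag$ is $-R_k(1)$, so $R_k(1) < \sqrt\delta$. The $m$-th
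coordinate is $\delta\sqrt m\,(1 - R_k(1/m)) \ge \delta\sqrt m \, \sigma_k/(m + \sigma_k)$. For
$\sigma_k \ge m$ this would exceed $2C\delta\sqrt\ell$. Hence $\sigma_k < m$. Finally,
\begin{equation} \label{eq:jensen}
|\ln R_k(1)| \ = \ \sum_{j=1}^k \ln (1 + \lambda_j) \ \le \ \sum_{j=1}^k \sqrt{\lambda_j}
\ \le \ \sqrt{k \sigma_k} \, ,
\end{equation}
so that $\ell^2/4 < k\sigma_k \le 17\,C^2 \ell\,k$.
\end{proof}

For $q = 0$ the range permits $k^* = 1$. Thus the oracle inequality fails for some runs of the
unsafeguarded method on this one fixed problem, whatever the constant.

\subsection{Multipliers fixed in advance}

\begin{proposition} \label{prop:apriori}
Let $(\lambda_j)_{j \ge 1}$ be a positive sequence that depends neither on the data nor on $\delta$.
Suppose there is $C \ge 1$ such that, for $x^\dag = v_1$, for all small $\delta$ and all data
satisfying \eqref{eq:noise}, some iterate has an error of at most $C\,\E(\delta)$. Then
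$\sigma_n = O(n)$.

Consequently, for $x^\dag = \sum_n n^{-\nu-1/2} v_n$ with $\nu > 0$, and for each $C' > 0$, there is
$c > 0$ with the following property. If $\delta$ is small and $y^\delta = y$, then every iterate with
an error of at most $C' \E(\delta)$ has $k \ge c\,\delta^{-2/(2\nu+1)}$.
\end{proposition}
\begin{proof}
The sequence $R_n(1)$ is decreasing, and it tends to zero by Proposition~\ref{prop:steps}. For large
$n$ apply that proposition with $\delta := R_n(1)^2$. It provides an index $k$ with
$R_k(1) < R_n(1)$, hence $k > n$, and by \eqref{eq:jensen}
\[
\sigma_n \ < \ \sigma_k \ < \ 34\,C^2 \, |\ln R_n(1)| \ \le \ 34\,C^2 \sqrt{n \sigma_n} \, .
\]
This proves $\sigma_n = O(n)$.

For the second solution, $b(s)^2 = \sum_n n^{-2\nu-1} e^{-2s/n}$ lies between two positive multiples of
$(1+s)^{-2\nu}$. Indeed, for $s \ge 1$ the terms with $n \ge s$ have a sum of this order, and each of
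the fewer than $s$ other terms is $O(s^{-2\nu-1})$. Proposition~\ref{prop:oracle} gives
$\E(\delta) = O(\delta^{2\nu/(2\nu+1)})$. On the other hand, for $y^\delta = y$ the error is at least
$b(\sigma_k)$ by \eqref{eq:R}, and hence at least a positive multiple of $(1+k)^{-\nu}$.
Comparing the two bounds completes the proof.
\end{proof}

In particular, no geometrically increasing sequence satisfies an oracle inequality on the model
problem, whichever stopping rule is used.

\section{Conclusions} \label{sec:concl}

For linear equations in Hilbert spaces, we have determined up to absolute constants how much an NIT
iterate with a given residual history can lose against the oracle error, as long as the residuals
decrease strictly and stay at or above the noise level. The answer is the computable number $Q_k$.

For the range-relaxed method the two ends of the range turn out to have separate roles. The upper
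end bounds the number of iterations. The lower end, together with $\tau$, governs the accuracy, and
the parameter $p$ does not enter \eqref{eq:rr}. With a lower end proportional to the previous
residual, the method is within a fixed factor of the oracle error for every solution, and
$O(|\ln\delta|)$ linear systems suffice. On the model problem no fixed sequence of multipliers has
both properties.

The proofs rely on the spectral theorem and on exact solution of the linear systems. We make no
claim for nonlinear equations, Banach spaces or inexact inner solvers.

\appendix
\section*{Appendix A}

Algorithm~\ref{alg:search} is the search analyzed in Proposition~\ref{prop:cost}. Apart from the
data and the noise level, it needs only an upper bound for $\norm{A}$. Each execution of step [2.2]
solves one linear system.

\begin{algorithm}[H]
\begin{center}
\fbox{\parbox{13.5cm}{
$[1]$ input: \ $x_0 \in X$, \ $0 < p < 1 < \omega$, \ $\tau \ge \omega/p$, \
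      $0 < \lambda_0 \le (\omega/p - 1)\norm{A}^{-2}$;

\quad\ put $k := 0$ and $\lambda := \lambda_0$;
\smallskip

$[2]$ while \ $\mu_k > \tau\delta$ \ do
\smallskip

\qquad $[2.1]$ $k := k+1$; \ \ $\theta_k := p\,\mu_{k-1} + (1-p)\,\delta$;
\smallskip

\qquad $[2.2]$ solve \ $(I + \lambda A^*A)\,x = x_{k-1}^\delta + \lambda A^* y^\delta$;
\smallskip

\qquad $[2.3]$ if \ $\norm{Ax - y^\delta} > \theta_k$, \ put $\lambda := \omega\lambda$ and go to $[2.2]$;
\smallskip

\qquad $[2.4]$ $x_k^\delta := x$; \ \ $\lambda_k := \lambda$; \ \ $\mu_k := \norm{Ax - y^\delta}$;
\smallskip

$[3]$ put $k^* := k$ and return $x_{k^*}^\delta$.
}}
\end{center} \vskip-0.4cm
\caption{Safeguarded rrNIT method with a geometric search.} \label{alg:search}
\end{algorithm}

\end{document}
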